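# Persistent Regression Lower-bounds in a Streaming Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax lower-bound may use a different distribution for each sample size, while a data stream is drawn from one distribution forever. We ask when a single distribution can force the minimax rate $n^{-2/(2+d)}$ of Lipschitz regression at *all* large times $n$, on a given metric measure space of dimension $d$. We prove that this is possible if and only if, at every scale, a fixed fraction of the space lies in clusters with thin boundaries. The Sierpiński carpet has this property and the Euclidean cube does not. On every space of dimension $d$, a single distribution can force the minimax rate up to a factor $(\log n)^{d/(2+d)+o(1)}$. This exponent is optimal: on cubes, manifolds and all other spaces with a Poincaré inequality, an exact series test decides which rates can be forced.

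## 1 Introduction

A regression procedure for streaming data is expected to be accurate at every time step, and is usually declared optimal if its error at time $n$ matches the minimax rate. However, the distribution that is hardest at time $n$ is typically easy at much later times. The minimax rate is thus an envelope of many learning curves, and it need not describe any one stream.

Kpotufe and Orabona [15] raised this issue in their study of streaming regression trees. For any metric measure space of dimension $d$, they showed that a fixed distribution defeats any prescribed rate $o(n^{-2/(2+d)})$ along a subsequence of times. The subsequence may be extremely sparse. The statement that would match an anytime guarantee is stronger: one distribution, the exact rate, and every large $n$. We call such a lower-bound *persistent*.

We determine exactly when the minimax rate is persistent. Dimension does not decide the question, since both answers occur for every $d\ge1$.

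The reason is as follows. To stay hard forever, a target function must carry new information at every scale. Each scale adds some slope, and the Lipschitz condition bounds the total. On a cube, slope that has been spent is never recovered. On a cluster with a thin boundary, the function can be flattened at the price of steepening it on the boundary, which has little mass. We show that the minimax rate is persistent precisely when such clusters are available at all scales.

### 1.1 Technical Overview of Results

The main result (Theorem 1) is this characterization. For the lower-bound, we repeatedly flatten the target on clusters, hiding a random sign in each. The slope must stay bounded even at points that fall on cluster boundaries again and again, and the amount of hidden information must stay large at every single scale. We reduce this to a betting problem, which we solve by duality.

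For the converse, we run a diffusion on the space. Without clusters, heat escapes from most cells of a partition. Smoothing by the diffusion then removes most of the variance of a partition-based estimate, and at most scales it adds little bias.

Theorem 2 gives a persistent lower-bound valid on every space of dimension $d$. Theorem 3 gives the series test on spaces with a Poincaré inequality.

### 1.2 Related Work

Lower-bounds for a fixed distribution go back to Birgé [3] in density estimation, and to Antos, Györfi and Kohler [1] in regression (see also [9, Ch. 3]). The closest work is [15], which combines that approach with the lower-bound of Kpotufe [14] for a given marginal on a metric space. These fixed-distribution bounds hold for infinitely many $n$, as do those in the theory of universal learning [4]. Recent guarantees for Lipschitz regression under a given design or on a given metric space [11, 17] are worst-case at each sample size.

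In the other direction, Brown, Low and Zhao [5] showed that in several Euclidean models every function can be a point of superefficiency. Our upper-bounds rest on the same classical fact, that a finite energy cannot be large at all scales. We are not aware of an earlier characterization of persistence.

Perturbing a function by nearly flat pieces is a familiar way to build non-differentiable Lipschitz functions [2], and reweighting a metric across scales appears in [13]. Our level-set argument is that of Cheeger's inequality [6].

## 2 Preliminaries

### 2.1 Notions of dimension and clustering

Throughout, $(\mathcal X,\rho)$ is a compact metric space of diameter at most 1, and $\mu$ is a Borel probability measure on it. As in [15], we assume the space has **metric-measure dimension** $d>0$:
$$\check C r^d\le\mu(B(x,r))\le \hat C r^d\qquad\text{for all }x\in\mathcal X,\ 0<r\le1 .$$
We write $\|\cdot\|$ for the $L_2(\mu)$ norm and $A^\delta=\{x:\rho(x,A)<\delta\}$. Constants in $\lesssim$ and $\asymp$ may depend on the space, on the Lipschitz constant $\lambda$ below, and on the rate under study.

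**Definition 1.** A nonempty Borel set $A$ is a **cluster** of size $s$ and margin $\delta\in(0,s]$ if $\operatorname{diam}A\le s$ and
$$\mu(A^\delta\setminus A)\le\frac{\delta}{100\,s}\,\mu(A).$$
The space is **clustered** if there is $c_0>0$ such that, for all small $r$, it contains at least $c_0r^{-d}$ disjoint clusters of size at most $r$ and margin at least $c_0r$.

We will use the following nested partitions.

**Lemma 1** (Christ [8, Theorem 11]). *There are $\omega>0$ and, for each $0<r\le1$, a finite family $\mathcal Q_r$ of disjoint open cells covering $\mathcal X$ up to a null set, such that:*

- *Each cell has diameter at most $r$ and mass $\asymp r^d$.*
- *For $r'<r$, each cell of $\mathcal Q_{r'}$ lies in a cell of $\mathcal Q_r$.*
- *For every $\tau>0$, the points within $\tau r$ of the complement of their cell have mass $\lesssim\tau^\omega$.*

Let $\Pi_r$ be the operator that averages a function over each cell of $\mathcal Q_r$.

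**Definition 2.** The space has a **Poincaré inequality** if there is $C$ such that every Lipschitz $g$ and every ball satisfy
$$\inf_{a\in\mathbb R}\int_{B(x,r)}(g-a)^2\,d\mu\le Cr^2\int_{B(x,Cr)}(\operatorname{Lip}g)^2\,d\mu,$$
where $\operatorname{Lip}g(x)=\limsup_{y\to x}|g(y)-g(x)|/\rho(x,y)$.

This holds on cubes and compact connected Riemannian manifolds, for densities bounded above and below. It also holds on Laakso's spaces [16], which exist in every dimension $d>1$.

### 2.2 Problem Setup

Fix $\lambda>0$. Let $\mathcal D_{\mu,\lambda}$ be the set of distributions of $(X,Y)$ where $X\sim\mu$, $Y\in[0,1]$, and $f(x)=\mathbb E[Y\mid X=x]$ is $\lambda$-Lipschitz. The pairs $(x_t,Y_t)$ arrive i.i.d. from one such distribution.

An estimator is a sequence $\{f_n\}$, where $f_n$ is computed from the first $n$ pairs. It may be randomized and may know $(\mathcal X,\rho,\mu)$. We write
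$$R_n=\mathbb E\|f_n-f\|^2,\qquad \epsilon_n=n^{-1/(2+d)},$$
so that the minimax rate is $\epsilon_n^2$.

**Definition 3.** A positive sequence $b_n$ is **persistent** if, for every estimator, some distribution in $\mathcal D_{\mu,\lambda}$ has $\liminf_n R_n/b_n>0$.

### 2.3 Estimator

For $0<\delta\le1$, define a bounded self-adjoint operator and its energy by
$$\Delta_\delta g(x)=\frac1{\delta^{d+2}}\int_{B(x,\delta)}(g(x)-g(y))\,d\mu(y),$$
$$\mathcal E_\delta(g)=\langle g,\Delta_\delta g\rangle=\frac1{2\delta^{d+2}}\iint_{\rho(x,y)\le\delta}(g(x)-g(y))^2\,d\mu\,d\mu .$$
The operators $e^{-t\Delta_\delta}$ are the transition operators of a symmetric jump process. Every $\lambda$-Lipschitz $f$ has $\mathcal E_\delta(f)\lesssim1$, uniformly in $\delta$. Let $S_{\delta,R}$ be the spectral projection of $\Delta_\delta$ onto $[0,R^{-2}]$.

At time $n$, the estimator uses the list $\mathcal T_n$ of operators $\Pi_r$ and $\Pi_rS_{\delta,R}$, for $r,\delta,R\in\{2^{-1},\dots,2^{-n}\}$. Section 4.6 adds $n$ more operators on spaces with a Poincaré inequality.

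1. For each $T\in\mathcal T_n$, with kernel $k_T$, form $\frac1m\sum_{t\le m}Y_t\,k_T(\cdot,x_t)$, where $m=\lceil n/2\rceil$, and clip it to $[0,1]$.
2. Return the candidate with the least squared error on the remaining pairs.

**Lemma 2.** *For $n\ge2$, this estimator satisfies*
$$R_n\lesssim\min_{T\in\mathcal T_n}\Big(\|Tf-f\|^2+\frac{\|T\|_{HS}^2}{n}\Big)+\frac{\log n}{n},$$
*where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. In particular $R_n\lesssim\epsilon_n^2$.*

*Proof.* Before clipping, a candidate has mean $Tf$ and integrated variance at most $\|T\|^2_{HS}/m$. For bounded data, hold-out selection has risk at most twice that of the best candidate, plus $O(\log|\mathcal T_n|/n)$ [9, Theorem 7.1]. For the last claim take $T=\Pi_r$ with $r\asymp\epsilon_n$. ∎

## 3 Discussion of Results

### 3.1 Persistence of the minimax rate

**Theorem 1.** *The minimax rate $\epsilon_n^2$ is persistent if and only if the space is clustered. More precisely:*

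*(a) If the space is clustered, there is $c>0$ such that, for every estimator, some distribution in $\mathcal D_{\mu,\lambda}$ has $R_n\ge c\,\epsilon_n^2$ for all large $n$.*

*(b) Otherwise, for every distribution in $\mathcal D_{\mu,\lambda}$, the estimator of Section 2.3 satisfies*
$$\liminf_{N\to\infty}\ \frac{\sum_{n\le N}R_n}{\sum_{n\le N}\epsilon_n^2}=0,$$
*and therefore $\liminf_nR_n/\epsilon_n^2=0$.*

The same criterion thus governs the cumulative error of online prediction. It is easy to check in the following examples.

- **Ultrametric spaces are clustered**, since a ball $A$ of radius $r$ has $A^r=A$.
- **The Sierpiński carpet is clustered**, even though its points are joined by paths of length comparable to their distance. Let $A$ be its intersection with $[1/6,5/6]^2$. The layer of width $3^{-m}$ around $A$ has mass $O(4^{-m})$, so $A$ is a cluster for a large fixed $m$. Every construction square contains a scaled copy of $A$.
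- **Hölder targets of exponent $\alpha<1$ always have a persistent minimax rate.** They are the Lipschitz targets for the metric $\rho^\alpha$. Around any center, pigeonholing gives a ball of radius in $[r,2r]$ whose layer of width $h$ has relative mass $O(h/r)$. For $h/r$ a small constant, this is below $(h/4r)^\alpha/100$.
- **Products $[0,1]\times\mathcal Z$, including cubes, are not clustered.** If $\delta\le s$ and $s$ is small, each nonempty fiber of a set $A$ of diameter at most $s$ has length at most $s$, and gains length at least $\delta$ in $A^\delta$.

### 3.2 Lower-bounds on general spaces

**Theorem 2.** *On every space of metric-measure dimension $d$, the rate*
$$n^{-2/(2+d)}\,(\log n)^{-d/(2+d)}\,(\log\log n)^{-4}$$
*is persistent.*

**Theorem 3.** *Suppose the space has a Poincaré inequality, and let $\theta_n>0$ be nonincreasing. Then $\theta_n\epsilon_n^2$ is persistent if and only if*
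$$\sum_n\frac{\theta_n^{1+2/d}}{n}<\infty .$$

For instance, on the uniform cube, $n^{-2/(2+d)}(\log n)^{-a}$ is persistent exactly when $a>d/(2+d)$. The power of $\log n$ in Theorem 2 therefore cannot be improved.

## 4 Analysis

Sections 4.1–4.3 prove Theorem 1(a), and Section 4.4 proves Theorem 1(b). Theorems 2 and 3 follow in Sections 4.5 and 4.6.

### 4.1 From Hidden Signs to Persistent Error

In all lower-bounds, $Y$ is Bernoulli with mean $f(X)$. The target $f$ takes values in $[1/4,3/4]$ and is built from countably many independent uniform signs.

**Lemma 3.** *Fix $c>0$. Suppose that for each $j$ we are given $N_j$ of the signs, $\xi_1,\dots,\xi_{N_j}$, fixed disjoint sets $A_1,\dots,A_{N_j}$ of mass at least $c/N_j$, and a number $a_j>0$. Suppose also that there are functions $g_j,h_j$, determined by the other signs, such that:*

1. *$g_j$ has values in $[1/4,3/4]$ and $\|f-g_j\|_\infty\le a_j$.*
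2. *Almost surely, for all large $j$, at least $7/8$ of the indices $i$ satisfy $\xi_i(f-h_j)\ge ca_j$ on at least $3/4$ of the mass of $A_i$.*

*Put $n_j=N_j/(100a_j^2)$, and assume $n_j\to\infty$, $n_{j+1}\lesssim n_j$ and $\log n_j=o(N_j)$. Let $j(n)$ be the least $j$ with $n\le n_j$, so that $n\asymp n_{j(n)}$. Then for every estimator, for almost every choice of signs, $R_n\ge c^3a_{j(n)}^2/64$ for all large $n$.*

*Proof.* Let $j=j(n)$. Guess $\hat\xi_i=1$ if $f_n\ge h_j$ on at least half of $A_i$, and $\hat\xi_i=-1$ otherwise. Let $E_n$ be the event that at most $N_j/4$ guesses are wrong.

If the labels were drawn from $g_j$ instead of $f$, the guesses would be independent of the $\xi_i$. By Hoeffding's inequality, $E_n$ would then have probability at most $e^{-N_j/8}$. Under that law, and given all signs, the likelihood ratio of the true sample has second moment
$$\Big(1+\int\frac{(f-g_j)^2}{g_j(1-g_j)}\,d\mu\Big)^n\le e^{16na_j^2/3}.$$
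By Cauchy–Schwarz, for large $n$,
$$\mathbb P(E_n)\le e^{8na_j^2/3-N_j/16}\le e^{-N_j/32}\le n^{-2}.$$
This is summable, so almost surely $\mathbb P(E_n\mid\text{signs})\to0$.

Outside $E_n$, at least $N_j/8$ indices are guessed wrongly and also satisfy condition 2. For each of them, $|f_n-f|\ge ca_j$ on a quarter of $A_i$. Hence $\|f_n-f\|^2\ge c^3a_j^2/32$ with conditional probability tending to 1. ∎

### 4.2 A Betting Lemma

Consider a gambler whose fortune $w_j$ is capped at 1 and may never become negative. A favorable bet is offered in round $j$ on an event $\Omega_j$. The offers may depend on the past, for instance by pausing after a run of losses. We show that the expected stake can nevertheless be kept bounded below in *every* round. In Section 4.3, the fortune will be the unused slope at a random point of $\mathcal X$.

**Lemma 4.** *Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be finite $\sigma$-fields, write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$, and let $0<\gamma\le1\le M$. For each $j$, let $\Omega_j\in\mathcal F_j$ have probability at least $p>0$. Let $\varphi_j$ be $\mathcal F_{j+1}$-measurable, with $|\varphi_j|\le M$, and with $\mathbb E_j\varphi_j\le-\gamma$ on $\Omega_j$.*

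*Then there are $\mathcal F_j$-measurable $t_j,w_j\in[0,1]$, with $t_j=0$ outside $\Omega_j$, such that for all $j$,*
$$w_{j+1}\le w_j-t_j\varphi_j\qquad\text{and}\qquad\mathbb E\,t_j\ge\kappa:=\frac{\gamma p^2}{512M^2}.$$

*Proof.* By compactness it suffices to treat the rounds $j\le J$, for each finite $J$. Maximizing $\min_j\mathbb Et_j$ is then a feasible, bounded linear program. By duality, its value is
$$\max_{t,w}\ \sum_{j\le J}\Big(a_j\,\mathbb Et_j+\mathbb E\big[G_{j+1}(w_j-t_j\varphi_j-w_{j+1})\big]\Big)$$
for some weights $a_j\ge0$ summing to 1 and some $\mathcal F_{j+1}$-measurable $G_{j+1}\ge0$. Here the adapted variables $t,w$ are constrained only by $0\le t_j\le\mathbf 1_{\Omega_j}$ and $0\le w_j\le1$. Put $G_1=0$ and $H_j=\mathbb E_jG_{j+1}$. The maximum equals $V_1+V_2$, where
$$V_1=\sum_{j\le J}\mathbb E(H_j-G_j)_+,\qquad V_2=\sum_{j\le J}\mathbb E\Big[\mathbf 1_{\Omega_j}\big(a_j-\mathbb E_j[G_{j+1}\varphi_j]\big)_+\Big].$$

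For $G\ge0$, with $G'$ an independent copy, define the potential
$$\Phi(G)=\mathbb E\min(G,G')=\mathbb EG-\tfrac12\mathbb E|G-G'|.$$
Let $D_j=\Phi(H_j)-\Phi(G_{j+1})$. Since $\Phi(H_j)\le\Phi(G_j)+2\mathbb E(H_j-G_j)_+$, telescoping gives $\sum_jD_j\le2V_1$.

Fix $j$ and write $G=G_{j+1}$, $H=H_j$ and $\sigma=\mathbb E_j|G-H|$. Let $Q,Q'$ be the atoms of $\mathcal F_j$ containing two independent sample points. Then $2D_j=\mathbb E\,\Gamma$, where
$$\Gamma=\mathbb E\big[\,|G-G'|\ \big|\ Q,Q'\big]-|H-H'|.$$
Jensen's inequality gives $\Gamma\ge0$, so $D_j\ge0$. Applied to $G'$ alone, it also gives
$$\Gamma\ge\sigma-2|H-H'|. \tag{1}$$

Suppose $a_j>0$. Call an atom *paid* if it lies in $\Omega_j$ and $\mathbb E_j[G\varphi_j]\ge a_j/2$ on it. If the paid atoms have mass less than $p/2$, then round $j$ contributes at least $a_jp/4\ge\kappa a_j$ to $V_2$.

Suppose instead that they have mass at least $p/2$. On a paid atom,
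$$M\sigma\ge\mathbb E_j[(G-H)\varphi_j]\ge a_j/2+\gamma H=:U.$$
Let $\zeta=\gamma/(4M)$. For $k\ge0$, let $p_k$ be the mass of the paid atoms with $(1+\zeta)^k\le2U/a_j<(1+\zeta)^{k+1}$. If $Q$ and $Q'$ are both in class $k$, then $|H-H'|\le\zeta U/\gamma\le\sigma/4$. By (1), $\Gamma\ge\sigma/2\ge a_j(1+\zeta)^k/(4M)$. Cauchy–Schwarz now yields
$$D_j\ge\frac{a_j}{8M}\sum_kp_k^2(1+\zeta)^k\ge\frac{a_j}{8M}\cdot\frac{\zeta}{1+\zeta}\cdot\frac{p^2}4\ge2\kappa a_j .$$
Summing the two cases over $j$ gives $V_1+V_2\ge\kappa$. ∎

### 4.3 Clustered Spaces

*Proof of Theorem 1(a).*

**Scales.** Let $\ell_j=\ell_0\Lambda^{-j}$ and $r_j=\tau\ell_j$, with $\ell_0$ small. We choose $\tau\le1/3$ first and $\Lambda\ge2$ last. The cells of $\mathcal Q_{\ell_j}$ are said to have level $j$, and they generate $\mathcal F_j$. Let $\mathcal X'$ be the set of points that lie in a cell of every level. It has full measure and is therefore dense.

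Take the clusters given by Definition 1 at scale $r_j$. Each has mass at least $\mu(A^\delta)/2\gtrsim r_j^d$, so their total mass is at least a constant $2p>0$ independent of $\tau$. If $A^\delta$ is not contained in one level-$j$ cell, then every point of $A\cap\mathcal X'$ is within $2\tau\ell_j$ of the complement of its cell. By Lemma 1, we can fix $\tau$ so that such clusters have total mass at most $p$.

Call a level-$j$ cell *active* if it contains $A^\delta$ for one of the clusters. The union $\Omega_j$ of the active cells has mass at least $p$. In each active cell $Q$, fix one such cluster $A$, with size $s$ and margin $\delta$, and a point $z\in A\cap\mathcal X'$. We have $\mu(A)\ge2\gamma\mu(Q)$ for a constant $\gamma>0$.

Put $M=21/c_0$, and let $\kappa$ be as in Lemma 4. None of $p,\gamma,M,\kappa$ depends on $\Lambda$. We may therefore choose $\Lambda$ so that
$$\ell_{j+1}\le\kappa c_0r_j/100 .\tag{2}$$
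In particular $\ell_{j+1}\le\delta/10$.

**The bets.** Inside an active cell, define
$$\varphi_j=\begin{cases}-1&\text{on level-}(j+1)\text{ cells that meet }A,\\ 21s/\delta&\text{on level-}(j+1)\text{ cells contained in }A^\delta\setminus A.\end{cases}$$
Set $\varphi_j=0$ everywhere else. Then $|\varphi_j|\le M$, and the cluster property gives
$$\int_Q\varphi_j\,d\mu\le-\mu(A)+\tfrac{21}{100}\mu(A)\le-\gamma\mu(Q).$$
Lemma 4, applied on $(\mathcal X',\mu)$, provides deterministic functions $t_j,w_j$ that are constant on level-$j$ cells.

**The target.** Give each active cell $Q$ an independent sign $\xi_Q$ and the cutoff
$$\psi_Q=\min\{1,(2-3\rho(\cdot,A)/\delta)_+\}.$$
It is $3/\delta$-Lipschitz, equals 1 within $\delta/3$ of $A$, and vanishes beyond distance $2\delta/3$. Starting from $u_1=0$, define
$$u_{j+1}=u_j+\sum_{Q\text{ active of level }j}t_j(Q)\,\psi_Q\,v_Q,\qquad v_Q=u_j(z)+\xi_Q\,s-u_j .$$
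We claim that
$$|u_j(x)-u_j(y)|\le(2-w_j(x))\,\rho(x,y)\qquad\text{whenever }x\in\mathcal X',\ \rho(x,y)\le\ell_j. \tag{3}$$

This is clear for $j=1$. Assume it for $j$. Since $3s\le\ell_j$, we have $|v_Q|\le7s$ on $B(z,3s)$. Let $x\in\mathcal X'$ and $\rho(x,y)\le\ell_{j+1}$.

If the level-$(j+1)$ cell of $x$ is not contained in $A^\delta$, then $\psi_Q(x)=\psi_Q(y)=0$. So at most one active cell affects the pair, and none does when $\varphi_j(x)=0$. When $\varphi_j(x)\ne0$, writing $t=t_j(x)$,
$$u_{j+1}(x)-u_{j+1}(y)=(1-t\psi_Q(x))(u_j(x)-u_j(y))+t\,(\psi_Q(x)-\psi_Q(y))\,v_Q(y).$$
There are two cases.

- If $\varphi_j(x)=-1$, then $\psi_Q(x)=\psi_Q(y)=1$. The slope between $x$ and $y$ is at most $(1-t)(2-w_j(x))\le2-w_j(x)-t$.
- If $\varphi_j(x)=21s/\delta$, then $y\in B(z,3s)$. The slope is at most $2-w_j(x)+t\,(3/\delta)\,7s$.

In all cases the slope is at most $2-w_j(x)+t_j(x)\varphi_j(x)\le2-w_{j+1}(x)$. This proves (3).

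We have $\|u_{j+1}-u_j\|_\infty\le7r_j$. Hence $u_j$ converges uniformly to a continuous $u$, with $\|u-u_j\|_\infty\le14r_j$. If $x\in\mathcal X'$ and $\ell_{j+1}<\rho(x,y)\le\ell_j$, then
$$|u(x)-u(y)|\le2\rho(x,y)+28r_j\le(2+28\Lambda)\rho(x,y).$$
The final bound also holds when $\rho(x,y)>\ell_1$, because $\|u\|_\infty\le14r_1$. So $u$ is Lipschitz, with a constant independent of the signs. Choose $c_1>0$ so that $f=\frac12+c_1u$ is $\lambda$-Lipschitz, and so that $f$ and all $g_j=\frac12+c_1u_j$ take values in $[1/4,3/4]$.

**The hidden signs.** Since $\int t_j\,d\mu\ge\kappa$, the cells with $t_j\ge\kappa/2$ have mass at least $\kappa/2$. Their number is thus $N_j\asymp r_j^{-d}$. Let $h_j$ be $\frac12+c_1u_{j+1}$ with all level-$j$ signs replaced by 0. On the cluster of each of these $N_j$ cells, (2) gives
$$\xi_Q(f-h_j)\ge c_1\big(\kappa s/2-14r_{j+1}\big)\ge c_1\kappa c_0r_j/4 .$$
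Lemma 3 therefore applies with $a_j=14c_1r_j$ and $n_j\asymp r_j^{-2-d}$. It gives $R_n\gtrsim r_{j(n)}^2\asymp\epsilon_n^2$ for all large $n$. ∎

### 4.4 Spaces That Are Not Clustered

We first show that a cell which retains heat lies near a cluster. In this section, implicit constants do not depend on $\eta$, $m$, $K$ or $L$.

**Lemma 5.** *For every $\eta\in(0,1)$ there is a power of two $K$ with the following property. Let $\delta\le r$, $R=Kr\le1$, and $z\in Q\in\mathcal Q_r$. If*
$$\langle e^{-R^2\Delta_\delta}\mathbf 1_Q,\mathbf 1_Q\rangle\ge\eta\,\mu(Q),\tag{4}$$
*then $B(z,R)$ contains a cluster of size at most $R$ and margin $\delta/4$.*

*Proof.* Let $K=16^m$, with $m\ge3$ to be chosen. The function $v=e^{-R^2\Delta_\delta}\mathbf 1_Q$ satisfies $0\le v\le1$ and $\int v\,d\mu=\mu(Q)$. By the spectral theorem, $\mathcal E_\delta(v)\le\mu(Q)/R^2$.

The annuli $\{s/2\le\rho(z,\cdot)\le3s\}$, for $s=8r,\dots,8^mr$, are disjoint. Fix $s$ such that $v$ has integral at most $\mu(Q)/m$ on the corresponding annulus. Let $\chi:\mathcal X\to[0,1]$ be $1/s$-Lipschitz, equal to 1 on $B(z,s)$ and to 0 outside $B(z,2s)$. Put $g=\chi v$.

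If $\rho(x,y)\le\delta$ and $\chi(x)\ne\chi(y)$, then both points lie in the annulus. Also $\|g\|^2\ge\int_Qv^2\,d\mu\ge\eta^2\mu(Q)$ by (4). Since $R\ge2^ms$,
$$\mathcal E_\delta(g)\lesssim\mathcal E_\delta(v)+\frac{\mu(Q)}{ms^2}\lesssim\frac{\|g\|^2}{m\eta^2s^2}.$$
Write $\beta=\delta/(s\eta\sqrt m)$. By Cauchy–Schwarz,
$$\iint_{\rho\le\delta}|g(x)^2-g(y)^2|\lesssim\big(\delta^{d+2}\mathcal E_\delta(g)\big)^{1/2}\big(\delta^d\|g\|^2\big)^{1/2}\lesssim\beta\delta^d\|g\|^2 .$$
Express both sides as integrals over the level sets of $g^2$. It follows that some $U=\{g^2>t\}\subset B(z,2s)$ has positive mass and
$$\operatorname{cut}(U):=(\mu\otimes\mu)\{(x,y)\in U\times U^c:\rho(x,y)\le\delta\}\lesssim\beta\delta^d\mu(U).$$

Let $A$ be the set of $x$ such that $U$ holds at least half the mass of $B(x,\delta/4)$. Each $x\in U\setminus A$ has mass $\gtrsim\delta^d$ of $U^c$ within distance $\delta$. Therefore $\mu(U\setminus A)\lesssim\beta\mu(U)$.

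For $x\in A^{\delta/4}\setminus A$, both $U$ and $U^c$ have mass $\gtrsim\delta^d$ in $B(x,\delta/2)$. By Fubini's theorem,
$$\delta^{2d}\mu(A^{\delta/4}\setminus A)\lesssim\int\mu(B(x,\delta/2)\cap U)\,\mu(B(x,\delta/2)\setminus U)\,d\mu(x)\lesssim\delta^d\operatorname{cut}(U).$$
For $m$ large in terms of $\eta$, these bounds give $\mu(A)\ge\mu(U)/2$ and
$$\mu(A^{\delta/4}\setminus A)\le\frac{\delta/4}{100\cdot5s}\,\mu(A).$$
Finally $A\subset B(z,2s+\delta/4)$, so $\operatorname{diam}A\le5s\le R$. ∎

*Proof of Theorem 1(b).* Fix $\eta\in(0,1)$ and an integer $L\ge2$. Take $K$ from Lemma 5 and put $W=LK^2$. For dyadic $\delta$, consider the *window* of scales $r=2\delta,4\delta,\dots,2^W\delta$.

**Variance.** We claim that there are arbitrarily small dyadic $\delta$ for which, at every $r$ in the window, at most $\eta r^{-d}$ cells satisfy (4).

Let $c>0$ be small in terms of $\eta$, $K$ and $W$. Since the space is not clustered, there are arbitrarily small $\bar r$ admitting fewer than $c\bar r^{-d}$ disjoint clusters of size at most $\bar r$ and margin at least $c\bar r$. Let $\delta$ be the largest dyadic number with $K2^W\delta\le\bar r$, so that $\delta/4\ge c\bar r$.

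Suppose more than $\eta r^{-d}$ cells satisfy (4) at some scale $r$ of the window, and pick a point in each. A ball of radius $2Kr$ meets $\lesssim K^d$ cells. So $\gtrsim\eta(Kr)^{-d}\ge\eta\bar r^{-d}$ of these points are pairwise more than $2Kr$ apart. Lemma 5 then gives as many disjoint clusters, a contradiction. The claim follows.

Fix such a $\delta$. As operators, $S_{\delta,R}\le e\cdot e^{-R^2\Delta_\delta}$. So for every $r$ in the window,
$$\|\Pi_rS_{\delta,Kr}\|_{HS}^2=\sum_{Q\in\mathcal Q_r}\frac{\langle S_{\delta,Kr}\mathbf 1_Q,\mathbf 1_Q\rangle}{\mu(Q)}\lesssim\eta\,r^{-d}.\tag{5}$$
Indeed, each term is at most 1, and is at most $e\eta$ when (4) fails.

**Bias.** Let $\nu$ be the spectral measure of $f$ for $\Delta_\delta$. Summing over dyadic $R$,
$$\sum_R\frac{\|f-S_{\delta,R}f\|^2}{R^2}=\int\sum_{R:\,R^{-2}<t}R^{-2}\,d\nu(t)\le\frac43\,\mathcal E_\delta(f)\lesssim1.\tag{6}$$
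Split the window into $K^2$ runs of $L$ consecutive scales. For one run, the terms $R=Kr$ of (6) sum to $\lesssim K^{-2}$. Every $r$ in this run satisfies
$$\|f-\Pi_rS_{\delta,Kr}f\|\le\|f-\Pi_rf\|+\|f-S_{\delta,Kr}f\|\lesssim r.\tag{7}$$

**Conclusion.** Consider the $n$ for which $(\eta/n)^{1/(2+d)}$ lies between the extreme scales of this run, and let $N$ be the largest of them. They include all integers in $[2^{-(L-1)(2+d)}(N+1),\,N]$. For small $\delta$, the operators in (7) belong to $\mathcal T_n$ for all these $n$. Lemma 2 with (5) and (7) then gives $R_n\lesssim\eta^{2/(2+d)}\epsilon_n^2$. Using $R_n\lesssim\epsilon_n^2$ at earlier times,
$$\frac{\sum_{n\le N}R_n}{\sum_{n\le N}\epsilon_n^2}\lesssim\eta^{2/(2+d)}+2^{-(L-1)d}.$$
Here $N\to\infty$ as $\delta\to0$, while $\eta$ and $L$ are arbitrary. ∎

### 4.5 Lower-bound on a General Space

Without clusters, we use slope $\beta_j$ at scale $2^{-j}$ and rely on cancellation between scales. Let $(\beta_j)_{j\ge2}$ satisfy
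$$\sum_j\beta_j^2<\infty,\qquad\beta_{j+1}\asymp\beta_j,\qquad\beta_j\gtrsim1/j.\tag{8}$$
Let $Z_j$ be a maximal set of points more than $2^{1-j}$ apart, so that $|Z_j|\asymp2^{jd}$. Split the indices $j$ into consecutive finite blocks $I_1,I_2,\dots$, and let $L_k>0$ be summable. With independent signs $\xi_{j,z}$, define
$$F_k=\sum_{j\in I_k}\beta_j\sum_{z\in Z_j}\xi_{j,z}\,(2^{-j}-\rho(\cdot,z))_+,\qquad \mathcal L_kF(x)=\min_y\{F(y)+L_k\rho(x,y)\}.$$
The function $\mathcal L_kF$ is $L_k$-Lipschitz and at most $F$. The map $\mathcal L_k$ is nonexpansive in the supremum norm. Call $x$ *bad for block $k$* if
$$F_k(x)-\mathcal L_kF_k(x)>\tfrac14\min_{j\in I_k}\beta_j2^{-j}.$$

**Lemma 6.** *Suppose the expected masses of the bad sets are summable over $k$. Then $\beta_{j(n)}^{2d/(2+d)}\epsilon_n^2$ is persistent, for indices $j=j(n)$ satisfying $n\asymp2^{j(2+d)}/\beta_j^2$.*

*Proof.* Let $f=\frac12+c_1\sum_k\mathcal L_kF_k$. For $j\in I_k$, let $F_k^{(j)}$ be $F_k$ with the terms of index $j$ removed. Define $g_j$ and $h_j$ like $f$, with $\mathcal L_kF_k$ replaced by $\mathcal L_kF_k^{(j)}$ and by $F_k^{(j)}$ respectively. For small $c_1$, the function $f$ is $\lambda$-Lipschitz, and $f$ and $g_j$ take values in $[1/4,3/4]$.

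Nonexpansiveness gives $\|f-g_j\|_\infty\le a_j:=c_1\beta_j2^{-j}$. On the ball $A_z=B(z,2^{-j-1})$, we have $\xi_{j,z}(f-h_j)\ge a_j/4$ at every point that is not bad. Almost surely the mass of the bad set tends to 0, so condition 2 of Lemma 3 holds. That lemma applies with $n_j\asymp2^{j(2+d)}/\beta_j^2$, and $a_j^2\asymp\beta_j^{2d/(2+d)}n_j^{-2/(2+d)}$. ∎

*Proof of Theorem 2.* Take $I_k=[2^k,2^{k+1})$, $\beta_j=2^{-k/2}k^{-2}$ for $j\in I_k$, and $L_k=Ck^{-3/2}$ with $C$ large.

Each index $j$ contributes at most two terms to $F_k(x)-F_k(y)$, each of size at most $\beta_j\rho(x,y)$. This increment is thus sub-Gaussian with parameter $\lesssim k^{-2}\rho(x,y)$. A ball of radius $r$ has an $\epsilon r$-cover of size $\lesssim\epsilon^{-d}$. Dudley's tail bound [18, Theorem 8.1.6] therefore gives, for fixed $x$ and $r$,
$$\mathbb P\Big(\sup_{y\in B(x,r)}|F_k(x)-F_k(y)|>L_kr/2\Big)\le2e^{-k}.$$

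Apply this to the $2^{k+2}$ dyadic radii in $(\delta_k,1]$, where $\delta_k=2^{-2^{k+2}}$. With probability at least $1-2^{k+3}e^{-k}$, we get $F_k(x)-F_k(y)\le L_k\rho(x,y)$ whenever $\rho(x,y)>\delta_k$. For the remaining $y$, and any $j\in I_k$,
$$F_k(x)-F_k(y)\le2^{k+1}\beta_j\delta_k\le\beta_j2^{-j}/4 .$$
So $x$ is bad with probability at most $2^{k+3}e^{-k}$, which is summable. Lemma 6 applies, with $j(n)\asymp\log n$ and $\beta_{j(n)}^{-2}\asymp\log n\,(\log\log n)^4$. ∎

### 4.6 Spaces with a Poincaré Inequality

We use two known consequences of Definition 2.

- **Differentials** (Cheeger [7]; see also [12, Ch. 13]). There is a linear map $g\mapsto Dg$, from Lipschitz functions to bounded measurable fields in a fixed Euclidean space, with $|Dg|\asymp\operatorname{Lip}g$ almost everywhere. The form $\int|Dg|^2d\mu$ is closable in $L_2(\mu)$.
- **Morrey's inequality** [10, Theorem 5.1]. For $q>\max(d,2)$ and Lipschitz $g$,
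$$|g(x)-g(y)|\lesssim\rho(x,y)\,\big(\mathcal M(|Dg|^q)(x)\big)^{1/q},$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator.

*Proof of Theorem 3.* By monotonicity, for any integer $C\ge1$, the series converges if and only if $\sum_j\theta_{2^{Cj}}^{1+2/d}$ does.

**Convergent series.** Define
$$\beta_j^2=\sum_{i\ge1}2^{-|i-j|}\big(\theta_{2^i}^{1+2/d}+i^{-2}\big).$$
This sequence satisfies (8). Choose blocks with $\sum_{j\in I_k}\beta_j^2\lesssim4^{-k}$, and let $L_k=2^{-k/2}$.

At almost every $x$, at most one bump of each index $j$ has a nonzero differential. Khintchine's inequality gives $\mathbb E|DF_k(x)|^q\lesssim2^{-kq}$. By Morrey's inequality, $\mathcal L_kF_k(x)=F_k(x)$ unless $\mathcal M(|DF_k|^q)(x)\gtrsim L_k^q$. By the weak $(1,1)$ inequality for $\mathcal M$, the bad set has expected mass $\lesssim2^{-kq/2}$.

Lemma 6 applies. For large $n$ we have $n\ge2^{j(n)}$, and hence $\theta_n\le\beta_{j(n)}^{2d/(2+d)}$. So $\theta_n\epsilon_n^2$ is persistent.

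**Divergent series.** Let $S_j$ be the spectral projection onto $[0,4^j]$ for the operator associated with the closure of the form. Summing the Poincaré inequality over cells gives $\|g-\Pi_rg\|^2\lesssim r^2\int|Dg|^2d\mu$, which extends to the domain of the closed form. For $r$ a small constant times $2^{-j}$, the map $\Pi_r$ is therefore injective on the range of $S_j$. Hence $\|S_j\|_{HS}^2=\operatorname{rank}S_j\lesssim2^{jd}$. We add $S_1,\dots,S_n$ to the list $\mathcal T_n$.

Fix a distribution in $\mathcal D_{\mu,\lambda}$ and put $e_j=2^j\|f-S_jf\|+1/j$. As in (6), $\sum_je_j^2<\infty$. Let $m_j=\lceil2^{j(2+d)}/e_j^2\rceil$, which is at most $2^{Cj}$ for some integer $C$. By Lemma 2,
$$R_{m_j}\lesssim4^{-j}e_j^2\asymp e_j^{2d/(2+d)}\,\epsilon_{m_j}^2 .$$
If $\liminf_nR_n/(\theta_n\epsilon_n^2)$ were positive, there would be $c>0$ with $e_j^2\ge c\,\theta_{2^{Cj}}^{1+2/d}$ for all large $j$. This contradicts the divergence of the series. ∎

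## 5 Conclusions

The dimension of the data determines the minimax rate, while its cluster structure determines whether one stream can sustain that rate. On clustered spaces, a minimax guarantee is matched at all large times by a single distribution. On every other space, one estimator improves on it by an unbounded factor, for every distribution, over arbitrarily long stretches of the stream. An improvement valid for all distributions can never exceed $(\log n)^{d/(2+d)+o(1)}$.

Two questions remain. We have not described all persistent rates on spaces that are neither clustered nor have a Poincaré inequality. Also, our estimator knows $\mu$ and is not designed for speed, and we do not know whether its gains are possible with the logarithmic update time of [15].

## References

[1] A. Antos, L. Györfi, M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference*, 2000.

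[2] D. Bate. Structure of measures in Lipschitz differentiability spaces. *J. Amer. Math. Soc.*, 2015.

[3] L. Birgé. On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields*, 1986.

[4] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[5] L. D. Brown, M. G. Low, L. H. Zhao. Superefficiency in nonparametric function estimation. *Ann. Statist.*, 1997.

[6] J. Cheeger. A lower bound for the smallest eigenvalue of the Laplacian. In *Problems in Analysis*, 1970.

[7] J. Cheeger. Differentiability of Lipschitz functions on metric measure spaces. *Geom. Funct. Anal.*, 1999.

[8] M. Christ. A T(b) theorem with remarks on analytic capacity and the Cauchy integral. *Colloq. Math.*, 1990.

[9] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

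[10] P. Hajłasz, P. Koskela. Sobolev met Poincaré. *Mem. Amer. Math. Soc.*, 2000.

[11] R. Hong, H. Ghoukasian, A. Kratsios. A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations. arXiv:2609.03129, 2026.

[12] J. Heinonen, P. Koskela, N. Shanmugalingam, J. Tyson. *Sobolev Spaces on Metric Measure Spaces*. Cambridge University Press, 2015.

[13] S. Keith, T. Laakso. Conformal Assouad dimension and modulus. *Geom. Funct. Anal.*, 2004.

[14] S. Kpotufe. k-NN regression adapts to local intrinsic dimension. *NIPS*, 2011.

[15] S. Kpotufe, F. Orabona. Regression-tree tuning in a streaming setting. *NIPS*, 2013.

[16] T. Laakso. Ahlfors Q-regular spaces with arbitrary Q > 1 admitting weak Poincaré inequality. *Geom. Funct. Anal.*, 2000.

[17] J. Schmidt-Hieber, P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003, 2022.

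[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
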